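# Single-Output VRS Data Envelopment Analysis as Sign-Constrained Least Squares: A Short Elementary Proof

Claude

*Autonomous unpublished manuscript*

Kuosmanen and Johnson (2010) showed that single-output, output-oriented data envelopment analysis (DEA) under variable returns to scale (VRS) yields the same residuals as monotone concave least-squares regression with nonpositive residuals. This paper gives a short, self-contained proof of their theorem for arbitrary finite real data, including the existence of a least-squares solution. The proof rests on one fact: a nondecreasing plane lying on or above the data can be drawn through a point exactly when that point is on or above the DEA frontier. This fact, a form of Farkas' lemma, is proved by tilting a plane one input at a time. The theorem then follows from two chains of inequalities. No duality, separation, or representation theorem is invoked, and neither optimization problem is reformulated.

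*Subject classifications*: data envelopment analysis; shape-constrained regression; linear inequalities.

## 1. Introduction

Data envelopment analysis (DEA) evaluates a firm by comparing it with combinations of observed firms. The method goes back to Farrell (1957) and Charnes et al. (1978), and its variable returns to scale (VRS) form to Afriat (1972) and Banker et al. (1984). Concave nonparametric least squares (CNLS) comes from the regression literature: Hildreth (1954) introduced it, and Kuosmanen (2008) gave a quadratic programming formulation for several inputs.

Kuosmanen and Johnson (2010, Theorem 3.1) connected the two methods. With a single output, CNLS reproduces the output-oriented VRS DEA estimates once its residuals are required to be nonpositive. The result has become a basis for unified treatments of frontier estimation (see, e.g., Kuosmanen and Kortelainen 2012, Kuosmanen et al. 2015).

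The derivation known to me converts one problem into the other.¹ It dualizes the $n$ DEA programs, merges them, passes to a quadratic objective, and exchanges the dual constraints for Afriat's concavity inequalities. The first step rests on the strong duality theorem of linear programming (LP). The last two need arguments of their own, because one changes the objective and the other changes the feasible set.

This paper proves the theorem without these conversions. I show that no feasible residual is closer to zero than the corresponding DEA residual, and that the DEA residuals are jointly feasible. Both statements are read off from a single lemma about planes, which is proved by one induction on the number of inputs.

The ingredients of the lemma are classical. Its easy half is the minimum extrapolation property of DEA (Afriat 1972, Banker et al. 1984), applied to affine functions. Its other half is a form of the lemma of Farkas (1902). The induction is Fourier–Motzkin elimination in geometric form (see Kuhn 1956 for its use in theorems of this type, and Ziegler 1995, Lecture 1, for the geometry). Slopes are chosen one at a time, as in the usual proof of the Hahn–Banach theorem. The contribution of this paper is to arrange these ideas into a direct and complete proof.

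Section 2 defines the two estimators. Section 3 states the results and compares the argument with the duality derivation, and §4 concludes. All proofs are in the appendix.

## 2. Models of Production

### 2.1. Data Envelopment Analysis (DEA)

There are $n\ge 1$ firms. Firm $i$ has inputs $\mathbf x_i\in\mathbb R^m$ and output $y_i\in\mathbb R$. Nothing else is assumed about the data: entries may be zero or negative, and observations may be repeated or affinely dependent. Vector inequalities are componentwise.

The VRS DEA frontier is

$$f^{DEA}(\mathbf x)=\max_{\boldsymbol\lambda\ge \mathbf 0}\left\{\sum_{h=1}^n\lambda_hy_h\;\middle|\;\sum_{h=1}^n\lambda_h\mathbf x_h\le\mathbf x;\ \sum_{h=1}^n\lambda_h=1\right\},\tag{1}$$

with value $-\infty$ if no weights are feasible. The DEA residual of firm $i$ is

$$\varepsilon_i^{DEA}=\min_{\boldsymbol\lambda\ge \mathbf 0,\ \varepsilon}\left\{\varepsilon\;\middle|\;y_i=\sum_{h=1}^n\lambda_hy_h+\varepsilon;\ \sum_{h=1}^n\lambda_h\mathbf x_h\le\mathbf x_i;\ \sum_{h=1}^n\lambda_h=1\right\}.\tag{2}$$

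Putting all weight on firm $i$ is feasible at $\mathbf x_i$. Hence $f^{DEA}(\mathbf x_i)$ is finite, and

$$\varepsilon_i^{DEA}=y_i-f^{DEA}(\mathbf x_i)\le 0.\tag{3}$$

### 2.2. Sign-Constrained Concave Least Squares

The regression assigns to each firm a plane $\ell_i(\mathbf x)=\alpha_i+\boldsymbol\beta_i'\mathbf x$ and a residual $\varepsilon_i$ by solving

$$\min_{\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\varepsilon}\left\{\sum_{i=1}^n\varepsilon_i^2\;\middle|\;
\begin{array}{ll}
y_i=\ell_i(\mathbf x_i)+\varepsilon_i,\quad \varepsilon_i\le0,\quad \boldsymbol\beta_i\ge\mathbf 0&\forall\, i;\\[2pt]
\ell_i(\mathbf x_i)\le\ell_h(\mathbf x_i)&\forall\, h,i
\end{array}\right\}.\tag{4}$$

The constraints in the second row are the Afriat inequalities. The *fitted function* of a solution is $\min_i\ell_i(\mathbf x)$. Problems (1), (2), and (4) are, respectively, problems (5), (6), and (9) of Kuosmanen and Johnson (2010).

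## 3. DEA as Sign-Constrained Least Squares

### 3.1. The Equivalence

Call a plane $\ell(\mathbf x)=\alpha+\boldsymbol\beta'\mathbf x$ a *ceiling* if $\boldsymbol\beta\ge\mathbf 0$ and $\ell(\mathbf x_h)\ge y_h$ for all $h$.

**LEMMA 3.1.** *Let $\mathbf x_0\in\mathbb R^m$ and $v\in\mathbb R$. There is a ceiling $\ell$ with $\ell(\mathbf x_0)=v$ if and only if $v\ge f^{DEA}(\mathbf x_0)$.*

The idea is easiest to see with one input. Draw the horizontal line through $(x_0,v)$ and tilt it upward just enough to cover the observations on the right. If no tilt is needed, the line is already a ceiling. Otherwise it touches an observation on the right. An uncovered observation on the left could then be mixed with the touching one to produce more than $v$ from input $x_0$, which is impossible. The proof performs this step once for each input.

**THEOREM 3.1 (Kuosmanen and Johnson 2010).** *For any finite real data, problem* (4) *has an optimal solution, and every optimal solution satisfies*

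$$\varepsilon_i^*=\varepsilon_i^{DEA}\quad\text{and}\quad \ell_i^*(\mathbf x_i)=f^{DEA}(\mathbf x_i)\qquad\forall\, i=1,\dots,n.$$

*Thus* (2) *and* (4) *compare each firm with the same point of the frontier* (1).

The proof shows that the DEA residuals minimize all the $|\varepsilon_i|$ simultaneously. The sum of squares can therefore be replaced by any objective that is a strictly increasing function of each $|\varepsilon_i|$. This includes the least absolute deviation criterion noted by Kuosmanen and Johnson.

Between observations, the fitted function need not be unique. For the data $(1,1)$ and $(2,2)$, the planes $\ell_1(x)=2x-1$ and $\ell_2(x)=2$ are optimal. Their minimum at $x=3/2$ is $2$, whereas $f^{DEA}(3/2)=3/2$. Kuosmanen (2008) and Kuosmanen and Kortelainen (2012) resolve the same ambiguity in ordinary CNLS by taking a lower envelope. For problem (4), this device recovers the entire DEA frontier.

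**COROLLARY TO THEOREM 3.1.** *For every $\mathbf x\in\mathbb R^m$, the infimum of $\min_i\ell_i^*(\mathbf x)$ over the optimal solutions of* (4) *equals $f^{DEA}(\mathbf x)$. It is attained whenever $f^{DEA}(\mathbf x)$ is finite.*

### 3.2. Comparison with the Duality Derivation

Table 1 shows where the argument is shortened.

**Table 1.** Two routes to Theorem 3.1.

| Task | Duality derivation | This paper |
|---|---|---|
| Pass from weights to planes | Strong LP duality, cited | One induction, proved |
| Treat all firms together | Merge $n$ dual programs | No dual programs arise |
| Account for the squares | Justify a change of objective | Componentwise bound (A2) |
| Obtain the Afriat inequalities | Justify a change of feasible set | Hold by construction, (A3) |

A reader who takes LP duality for granted may skip the induction, since Lemma 3.1 then follows by dualizing (1). What remains is the two-paragraph proof of the theorem.

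There is, however, a reason not to cite duality: it contains the real difficulty. Indeed, Theorem 3.1 itself implies Farkas' lemma. Suppose that $\sum_h\mu_hc_h\le0$ whenever $\boldsymbol\mu\ge\mathbf 0$ and $\sum_h\mu_h\mathbf a_h\le\mathbf 0$. Take as data the points $(\mathbf a_h,c_h)$ and the origin. Then $f^{DEA}(\mathbf 0)=0$, so an optimal plane for the origin has intercept zero. By the constraints of (4), its slope satisfies $\boldsymbol\beta\ge\mathbf 0$ and $\boldsymbol\beta'\mathbf a_h\ge c_h$ for all $h$. This is the nontrivial direction of Farkas' lemma.

Any self-contained proof must therefore do at least this much work. The supporting hyperplane theorem alone does not suffice, because at a boundary input it may return a vertical hyperplane. The usual geometric remedy is to prove that finitely generated cones are closed and then take a nearest point (see Kager 2022 for a short version). The induction used here needs neither step, and obtains each slope as the maximum of finitely many numbers.

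## 4. Conclusions

The least-squares interpretation of single-output VRS DEA comes down to two observations. Every feasible regression plane is a ceiling, and so lies on or above the DEA frontier. At each observed input some ceiling meets the frontier, and such ceilings satisfy the Afriat inequalities automatically. Together these give the existence of an optimum and the equality of its residuals with those of DEA, for every finite real data set.

## Appendix. Proofs

**PROOF OF LEMMA 3.1.** *Only if.* For a ceiling $\ell$ and any weights feasible in (1) at $\mathbf x_0$,

$$\sum_h\lambda_hy_h\le\sum_h\lambda_h\ell(\mathbf x_h)=\ell\Big(\sum_h\lambda_h\mathbf x_h\Big)\le\ell(\mathbf x_0).$$

Hence $f^{DEA}(\mathbf x_0)\le\ell(\mathbf x_0)$.

*If.* It suffices to apply the following claim to the points $(\mathbf x_h-\mathbf x_0,\,y_h-v)$ and set $\ell(\mathbf x)=v+\boldsymbol\beta'(\mathbf x-\mathbf x_0)$. For these points, the hypothesis of the claim says exactly that $v\ge f^{DEA}(\mathbf x_0)$.

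> *Let $S\subset\mathbb R^m\times\mathbb R$ be finite, possibly empty. If every $(\mathbf x,y)$ in the convex hull of $S$ with $\mathbf x\le\mathbf 0$ has $y\le0$, then some $\boldsymbol\beta\ge\mathbf 0$ satisfies $y\le\boldsymbol\beta'\mathbf x$ on $S$.*

Use induction on $m$. For $m=0$, the hypothesis gives $y\le 0$ on $S$, which is the conclusion.

For $m\ge1$, write $\mathbf x=(\mathbf z,t)$, where $t$ is the last input. Let $S_0$ consist of the points of $S$ with $t\le0$, together with every point where a segment joining two points of $S$, one with $t<0$ and one with $t>0$, crosses $t=0$. The set $S_0$ is finite. Its convex combinations lie in the convex hull of $S$ and have $t\le0$, so they have $y\le0$ whenever $\mathbf z\le\mathbf 0$. The induction hypothesis, applied to $S_0$ with the coordinate $t$ deleted, gives $\boldsymbol\gamma\ge\mathbf 0$ such that

$$y\le\boldsymbol\gamma'\mathbf z\quad\text{on }S_0.\tag{A1}$$

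Let $b$ be the largest of $0$ and the ratios $(y-\boldsymbol\gamma'\mathbf z)/t$ over the points of $S$ with $t>0$. The affine function

$$r(\mathbf z,t,y)=y-\boldsymbol\gamma'\mathbf z-bt$$

is then nonpositive at all those points.

Suppose that $r(q)>0$ for some $q\in S$. Then $q$ has $t\le0$, so $q\in S_0$, and (A1) forces $b>0$ and $t<0$ at $q$. Since $b>0$, it is one of the ratios, so $r(p)=0$ for some $p\in S$ with $t>0$. Thus $r$ is positive where the segment from $q$ to $p$ crosses $t=0$. That point belongs to $S_0$ and has $t=0$, which contradicts (A1). Hence $r\le0$ on $S$, and $\boldsymbol\beta=(\boldsymbol\gamma,b)$ proves the claim. ∎

**PROOF OF THEOREM 3.1.** In any feasible solution of (4), $\ell_h(\mathbf x_i)\ge\ell_i(\mathbf x_i)\ge y_i$ for all $h$ and $i$, so every $\ell_h$ is a ceiling. By Lemma 3.1 and (3),

$$\varepsilon_i=y_i-\ell_i(\mathbf x_i)\le y_i-f^{DEA}(\mathbf x_i)=\varepsilon_i^{DEA}\le0\qquad\forall\, i.\tag{A2}$$

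Therefore $\sum_i\varepsilon_i^2\ge\sum_i(\varepsilon_i^{DEA})^2$, with equality only if $\boldsymbol\varepsilon=\boldsymbol\varepsilon^{DEA}$.

To attain this bound, use Lemma 3.1 to choose for each $i$ a ceiling $\ell_i$ through $(\mathbf x_i,f^{DEA}(\mathbf x_i))$. By the same lemma,

$$\ell_i(\mathbf x_i)=f^{DEA}(\mathbf x_i)\le\ell_h(\mathbf x_i)\qquad\forall\, h,i.\tag{A3}$$

By (3) and (A3), these planes are feasible in (4) with residuals $\boldsymbol\varepsilon^{DEA}$. So an optimum exists, and every optimum has $\varepsilon_i^*=\varepsilon_i^{DEA}$, that is, $\ell_i^*(\mathbf x_i)=f^{DEA}(\mathbf x_i)$, for all $i$. ∎

**PROOF OF THE COROLLARY.** The planes of an optimal solution are ceilings, so $\min_i\ell_i^*(\mathbf x)\ge f^{DEA}(\mathbf x)$ by Lemma 3.1.

Conversely, let $v\ge f^{DEA}(\mathbf x)$ be real. Take a ceiling through $(\mathbf x,v)$ and lower its intercept, if necessary, until it first touches an observation $(\mathbf x_k,y_k)$. The resulting ceiling $\ell$ satisfies $\ell(\mathbf x)\le v$ and

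$$y_k\le f^{DEA}(\mathbf x_k)\le\ell(\mathbf x_k)=y_k.$$

It can therefore serve as $\ell_k$ in (A3), which gives an optimal solution whose fitted function is at most $v$ at $\mathbf x$. Take $v=f^{DEA}(\mathbf x)$ if this value is finite, and let $v\to-\infty$ otherwise. ∎

## Endnote

1. Kuosmanen and Johnson's proof is in their Online Appendix 2, which I was unable to consult. The four-step outline is my recollection of its approach, and Table 1 refers to that outline. I know of no simpler published proof. Nothing in the appendix above depends on the outline.
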